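\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\B}{\mathbb{B}_2^d}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof of the Finite-Sample Guarantee for Gradient Descent in Logistic Regression with Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit gradient descent (GD) for estimating a parameter $\theta^*\in\mathbb{R}^d$ of norm $R\ge1$ from $n$ samples of the logistic model with standard Gaussian covariates. Chen and Mazumdar proved that if $n\gtrsim R^6d\log n$, then GD started at $0$ with a constant stepsize approaches $\theta^*$ at a linear rate, up to an error $O(\sqrt{R^5d/n})$. We give a short and elementary proof of this theorem. Counting the covariates that lie inside one slab and outside another shows that the empirical loss is strongly convex on a ball of radius $4R$. Markov's inequality for an averaged likelihood ratio then places the minimizer near $\theta^*$, and GD contracts towards the minimizer. The same argument lowers the required sample size to $O(Rd\log(2R))$ and the error to $O(\sqrt{R^3d\log(2R)/n})$.
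\end{abstract}

\section{Introduction}
In logistic regression, a label $y_i\in\{0,1\}$ depends on a covariate $x_i\in\mathbb{R}^d$ through the sigmoid $s(a)=1/(1+e^{-a})$ and an unknown parameter $\theta^*$. The maximum likelihood estimator (MLE), when it exists, is the minimizer of
\[
L(\theta)=\frac1n\sum_{i=1}^n\Big(\log(1+e^{x_i^\top\theta})-y_ix_i^\top\theta\Big),
\]
and the simplest way to compute it is gradient descent with a stepsize $\eta>0$:
\begin{equation}\label{gd}\tag{GD}
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad t=0,1,\dots
\end{equation}
We ask how quickly, and how closely, these iterates approach $\theta^*$ in the following model.

\begin{assumption}\label{model}
The pairs $(x_i,y_i)$, $1\le i\le n$, are independent, with $x_i\sim N(0,I_d)$ and $\P(y_i=1\mid x_i)=s(x_i^\top\theta^*)$. The parameter $\theta^*$ is deterministic, and $R:=\|\theta^*\|_2\ge1$.
\end{assumption}

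\subsection{Related Works}
\noindent\textbf{Convergence of (\ref{gd}).}
The result we reprove is the main theorem of Chen and Mazumdar \cite[Theorem 1]{CM1}, restated as Corollary \ref{cor} below. Their proof compares the empirical gradient with the population gradient. It uses moment estimates, Bernstein's inequality and a net for the gradient at $\theta^*$; peeling and further nets for the increments of the gradient; and Stein's identity and the spectrum of the population Hessian for the population step. These estimates combine into an approximate invertibility condition, which is then iterated. We know of no other proof.

\smallskip
\noindent\textbf{Parameter estimation.}
Chardon, Lerasle and Mourtada \cite{CLM} showed that the MLE exists and has error $O(\sqrt{R^3d/n})$ once $n\gtrsim Rd$, and this rate was refined in \cite{CM2}. The analysis in \cite{CLM} rests on a deviation bound for $\nabla L(\theta^*)$ and a sharp lower bound on the empirical Hessian near $\theta^*$ \cite[Theorem 6]{CLM}. We follow it in working with the empirical Hessian. Our bound concerns only the smallest eigenvalue, but it covers the whole path of GD from the origin. We use no result of \cite{CM1,CM2,CLM} in our proofs.

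\smallskip
\noindent\textbf{Proof techniques.}
Bounding a sum of squares from below by counting its large terms is the small-ball method of Koltchinskii and Mendelson \cite{KM}. Averaging a likelihood ratio over a prior is the classical method of mixtures \cite{Rob}. The closest precedent for our use of it is the work of Lee, Yun and Jun \cite{LYJ}. Building on \cite{BK,FKLMS}, they obtain confidence sets for generalized linear models from a uniform prior and a ratio of volumes. The contraction of GD for smooth, strongly convex functions is textbook material \cite{Nes}.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem 1]{CM1} from two short lemmas, one about the covariates (Lemma \ref{lem:hess}) and one about the labels (Lemma \ref{lem:mle}). The proof has no population gradient, no concentration bound for gradients and no peeling. Its probabilistic inputs are the norm of a Gaussian matrix and the lower tail of a binomial variable, the latter applied over a single net.
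\item The proof gives a stronger statement (Theorem \ref{thm}). The sample size drops from $R^6d\log n$ to $Rd\log(2R)$, and the factor $R^5$ in the squared error drops to $R^3\log(2R)$.
\end{itemize}

\noindent\textbf{Notation.}
We write $\B(\theta;\rho)$ for the closed Euclidean ball with center $\theta$ and radius $\rho$, $\mathbb{S}^{d-1}$ for the unit sphere, and $\preceq$ for the positive semidefinite order. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\smallskip
\noindent\textbf{Overview.}
Section \ref{sec:gd} states the result and explains the argument, and Section \ref{sec:con} concludes. Appendix \ref{app:proof} contains the full proof. Appendix \ref{app:tools} states the three standard facts that it quotes.

\section{Gradient Descent}\label{sec:gd}
\subsection{Small Stepsize}

\begin{theorem}[Small stepsize GD]\label{thm}
There are universal constants $C,c,\tilde C>0$ with the following property. Let Assumption \ref{model} hold and let
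\begin{equation}\label{sample}
n\ge CRd\log(2R).
\end{equation}
Then, with probability at least $1-2e^{-d}$, the MLE $\hat\theta$ exists, and for all $\eta\in[0.1,7.9]$ and all $t\ge0$ the iterates of (\ref{gd}) with $\theta_0=0$ satisfy
\begin{align}
\|\theta_t-\hat\theta\|_2&\le\Big(1-\frac{c}{R^3}\Big)^t\|\hat\theta\|_2,\label{tomle}\\
\|\theta_t-\theta^*\|_2&\le\Big(1-\frac{c}{R^3}\Big)^tR+\tilde C\sqrt{\frac{R^3d\log(2R)}{n}}.\label{totruth}
\end{align}
\end{theorem}

The theorem of Chen and Mazumdar follows at once.\footnote{The restriction $n\ge2$ is implicit in \cite{CM1}. With a single sample, the iterates are almost surely unbounded.}

\begin{cor}[{\cite[Theorem 1]{CM1}}]\label{cor}
There are universal constants $C,c,\tilde C>0$ with the following property. Let Assumption \ref{model} hold, let $\eta\in[0.1,7.9]$, and let $n\ge2$ satisfy $n\ge C(R^6d\log n+R^6\log R)$. Then, with probability at least $1-2e^{-d}$, the iterates of (\ref{gd}) with $\theta_0=0$ satisfy
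\[
\|\theta_t-\theta^*\|_2\le\Big(1-\frac{c}{R^3}\Big)^tR+\tilde C\sqrt{\frac{R^5d}{n}}\qquad\text{for all }t\ge0.
\]
\end{cor}
\begin{proof}
Take the constants of Theorem \ref{thm}, with $C\ge3$. The hypothesis gives $n\ge3R\log2\ge2R$, so $\log n\ge\log(2R)$ and (\ref{sample}) holds. Now use $\log(2R)\le R^2$ in (\ref{totruth}).
\end{proof}

\begin{rem}
Condition (\ref{sample}) is optimal up to the factor $\log(2R)$, since the MLE typically fails to exist when $n\ll Rd$ \cite[Theorems 1 and 2]{CLM}.
\end{rem}

\begin{rem}
By (\ref{tomle}), any error bound for the MLE passes to GD, at the cost of adding its failure probability. Thus \cite{CLM} removes the logarithm from (\ref{totruth}), and \cite[Theorem 3.2]{CM2} gives the error $\sqrt{Rd/n}+\sqrt{R^3/n}+R^2d/n$ up to logarithms. Those bounds take much longer to prove than Theorem \ref{thm}.
\end{rem}

\subsection{Technical Overview}
\noindent\textbf{Bounding the Hessian.}
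The quadratic form
\begin{equation}\label{hess}
v^\top\nabla^2L(\theta)v=\frac1n\sum_{i=1}^ns'(x_i^\top\theta)(x_i^\top v)^2
\end{equation}
does not involve the labels, and all its terms are nonnegative. Let $u,v$ be unit vectors, let $\theta$ point along $u$ with norm $O(R)$, and let $r\asymp1/R$. A covariate inside the slab $|x^\top u|\le3r$ and outside the slab $|x^\top v|\le2r$ contributes $\gtrsim r^2$ to the sum. Whatever the angle between $u$ and $v$, the Gaussian mass of the first slab exceeds that of the second by $\gtrsim r$. This gives curvature $\gtrsim r^3\asymp R^{-3}$.

\smallskip
\noindent\textbf{Locating the minimizer.}
If the minimizer were far from $\theta^*$, strong convexity would make its likelihood much larger than that of $\theta^*$. By smoothness, the same would be true on a set of appreciable volume. This is improbable, because a likelihood ratio has mean one. We average the ratio over a ball whose radius is of the order of the final error. The volume comparison then costs only the logarithm of the condition number, which is $O(\log(2R))$, whereas the bound of \cite{LYJ} carries a $\log n$.

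\section{Conclusion}\label{sec:con}
The small stepsize guarantee of \cite{CM1} follows from strong convexity of the empirical loss on a large ball, and strong convexity follows from a count. We have not treated the local large stepsize result or the two-stage estimator of \cite{CM1}. It would be interesting to know whether an equally short argument removes the factor $\log(2R)$ from Theorem \ref{thm}.

\begin{thebibliography}{99}
\bibitem{BK} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
\bibitem{CM1} J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
\bibitem{CM2} J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.
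\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, 2001.
\bibitem{FKLMS} D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. In \emph{Conference on Learning Theory}, 2018.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015. arXiv:1312.3580.
\bibitem{LYJ} J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2407.13977.
\bibitem{MU} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
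\bibitem{Nes} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{Rob} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm} (GD with Small Stepsize)}\label{app:proof}
The derivative $s'$ is positive, even and decreasing on $[0,\infty)$, with $s'(0)=1/4$. Set
\[
r=\frac1{4R},\qquad\mu=\frac{s'(4)\,r^3}{8},\qquad\beta=\frac{1.01}{4},\qquad
\varepsilon=\sqrt{\frac{4d}{n\mu}\log\frac{4e}{\sqrt\mu}}.
\]
Then $\mu\asymp R^{-3}$, $\mu<10^{-3}$ and $\varepsilon\asymp\sqrt{R^3d\log(2R)/n}$. We assume (\ref{sample}) throughout, with $C$ a large enough universal constant. In particular, $\varepsilon\le R$.

\subsection{Bounding the Hessian (the covariates)}

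\begin{lem}\label{lem:hess}
With probability at least $1-e^{-d}$ over the covariates,
\begin{equation}\label{H}\tag{H}
\mu I_d\preceq\nabla^2L(\theta)\preceq\beta I_d\qquad\text{for all }\theta\in\B(0;4R).
\end{equation}
\end{lem}

\begin{proof}
By (F1) in Appendix \ref{app:tools}, except with probability $e^{-2d}$, the matrix with rows $x_i^\top$ has operator norm at most $\sqrt n+3\sqrt d\le\sqrt{1.01n}$. That is,
\begin{equation}\label{op}
\sum_{i=1}^n(x_i^\top w)^2\le1.01\,n\|w\|_2^2\qquad\text{for all }w\in\mathbb{R}^d.
\end{equation}
With (\ref{hess}) and $s'\le1/4$, this gives the upper bound in (\ref{H}).

By (F2), $\mathbb{S}^{d-1}$ has an $(r^2/4)$-net $\mathcal N$ with at most $(12/r^2)^d$ points. For $u',v'\in\mathcal N$, put
\[
S(u',v')=\big\{i:\ |x_i^\top u'|\le3r\ \text{ and }\ |x_i^\top v'|>2r\big\}.
\]
Both $x_i^\top u'$ and $x_i^\top v'$ are distributed as $g\sim N(0,1)$, whose density exceeds $1/4$ on $[-3r,3r]\subset[-\frac34,\frac34]$. Hence
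\[
\P\big(i\in S(u',v')\big)\ge\P(|g|\le3r)-\P(|g|\le2r)\ge r/2.
\]
By (F3) and a union bound, $|S(u',v')|\ge nr/4$ for all $u',v'\in\mathcal N$, except with probability
\[
(12/r^2)^{2d}e^{-nr/16}=(192R^2)^{2d}e^{-n/(64R)}\le e^{-2d},
\]
where the last step uses (\ref{sample}). Assume that this event and (\ref{op}) both hold. The probability that one of them fails is at most $2e^{-2d}\le e^{-d}$.

Let $\theta\in\B(0;4R)$ and $v\in\mathbb{S}^{d-1}$. Write $\theta=\|\theta\|_2u$ with $u\in\mathbb{S}^{d-1}$, and choose $u',v'\in\mathcal N$ within distance $r^2/4$ of $u,v$ respectively. By (\ref{op}), at most $1.01nr^2/16\le nr/16$ indices satisfy $|x_i^\top(u-u')|>r$, and likewise for $v-v'$. Deleting these indices from $S(u',v')$ leaves at least $nr/8$ indices, each with
\[
|x_i^\top\theta|\le4R\cdot4r=4\qquad\text{and}\qquad|x_i^\top v|\ge r.
\]
Keeping only these terms in (\ref{hess}) gives $v^\top\nabla^2L(\theta)v\ge\frac r8\,s'(4)\,r^2=\mu$.
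\end{proof}

\subsection{Locating the Minimizer (the labels)}

\begin{lem}\label{lem:mle}
Fix covariates satisfying (\ref{H}). With probability at least $1-e^{-d}$ over the labels, there is a point $\hat\theta\in\B(\theta^*;\varepsilon)$ with $\nabla L(\hat\theta)=0$.
\end{lem}

\begin{proof}
The quantity $e^{-nL(\theta)}$ is the probability of the label vector $(y_1,\dots,y_n)$ under the parameter $\theta$. So the likelihood ratio $\Lambda(\theta)=e^{n(L(\theta^*)-L(\theta))}$ has mean one for each fixed $\theta$. Let $Z$ be the average of $\Lambda$ over $\B(\theta^*;2\varepsilon)$ with respect to volume. Then $\mathbb{E}Z=1$, and Markov's inequality gives $\P(Z\ge e^d)\le e^{-d}$.

Let $\hat\theta$ minimize $L$ over the smaller ball $\B(\theta^*;\varepsilon)$. If $\hat\theta$ is an interior point, then $\nabla L(\hat\theta)=0$. It therefore suffices to show that $\|\hat\theta-\theta^*\|_2=\varepsilon$ implies $Z\ge e^d$.

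Suppose that $\|\hat\theta-\theta^*\|_2=\varepsilon$. Since $\varepsilon\le R$, (\ref{H}) applies throughout $\B(\theta^*;2\varepsilon)$. Minimality gives $\langle\nabla L(\hat\theta),\theta^*-\hat\theta\rangle\ge0$, so Taylor's formula yields
\[
L(\theta^*)\ge L(\hat\theta)+\mu\varepsilon^2/2.
\]
The set
\[
D=\big\{\theta\in\B(\hat\theta;\sqrt\mu\,\varepsilon):\ \langle\nabla L(\hat\theta),\theta-\hat\theta\rangle\le0\big\}
\]
lies in $\B(\theta^*;2\varepsilon)$. As it contains a half-ball of radius $\sqrt\mu\,\varepsilon$, it fills at least a fraction $\frac12(\sqrt\mu/2)^d$ of the volume. For $\theta\in D$, Taylor's formula and $\beta\le1/2$ yield
\[
L(\theta)\le L(\hat\theta)+\beta\mu\varepsilon^2/2\le L(\theta^*)-\mu\varepsilon^2/4.
\]
Thus $\Lambda\ge e^{n\mu\varepsilon^2/4}=(4e/\sqrt\mu)^d$ on $D$, and $Z\ge\frac12(2e)^d\ge e^d$.
\end{proof}

\subsection{Contraction and Convergence}
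By Lemmas \ref{lem:hess} and \ref{lem:mle}, with probability at least $1-2e^{-d}$, (\ref{H}) holds and $\nabla L(\hat\theta)=0$ for some $\hat\theta\in\B(\theta^*;\varepsilon)$. Since $L$ is convex and $\nabla^2L(\hat\theta)\succ0$, this point is the unique MLE. Moreover $\|\hat\theta\|_2\le R+\varepsilon\le2R$, so the ball $K=\B(\hat\theta;2R)$ contains $\theta_0=0$ and lies in $\B(0;4R)$.

Let $\eta\in[0.1,7.9]$ and suppose that $\theta_t\in K$. Because $\nabla L(\hat\theta)=0$,
\[
\theta_{t+1}-\hat\theta=(I_d-\eta A_t)(\theta_t-\hat\theta),\qquad
A_t=\int_0^1\nabla^2L\big(\hat\theta+\tau(\theta_t-\hat\theta)\big)\,d\tau.
\]
By (\ref{H}), the eigenvalues of the symmetric matrix $I_d-\eta A_t$ lie between $1-7.9\beta>-0.995$ and $1-\mu/10$. As $1-\mu/10>0.995$, we get
\[
\|\theta_{t+1}-\hat\theta\|_2\le(1-\mu/10)\|\theta_t-\hat\theta\|_2,
\]
and in particular $\theta_{t+1}\in K$. Induction gives (\ref{tomle}) with $c=\mu R^3/10=s'(4)/5120$. Finally,
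\[
\|\theta_t-\theta^*\|_2\le(1-\mu/10)^t(R+\varepsilon)+\varepsilon\le(1-\mu/10)^tR+2\varepsilon,
\]
which is (\ref{totruth}).\qed

\section{Technical Lemmas}\label{app:tools}
The proof quotes the following textbook facts.
\begin{itemize}
\item[(F1)] \cite[Theorem II.13]{DS} If $X$ is an $n\times d$ matrix with independent $N(0,1)$ entries, then $\P(\|X\|_{\rm op}\ge\sqrt n+\sqrt d+a)\le e^{-a^2/2}$ for all $a>0$.
\item[(F2)] \cite[Corollary 4.2.13]{Ver} For $0<\delta\le1$, there is a set of at most $(3/\delta)^d$ points of $\mathbb{S}^{d-1}$ such that every point of $\mathbb{S}^{d-1}$ is within distance $\delta$ of one of them (a $\delta$-net).
\item[(F3)] \cite[Theorem 4.5]{MU} If $N\sim{\rm Binomial}(n,p)$, then $\P(N\le np/2)\le e^{-np/8}$.
\end{itemize}

\end{document}
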